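# Categorial Grammars of Bounded Value Are Polynomially Learnable from Structures, but Not from Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa showed that classical categorial grammars with at most $k$ types per symbol are identifiable in the limit from positive data. Later work, in particular that of Costa Florêncio and Fernau, established the hardness of the associated consistency problems. It left open whether the classes can nevertheless be learned efficiently.

We prove that they can, if the data are functor-argument structures. For every fixed alphabet and fixed $k$, the $k$-max-valued, $k$-sum-valued and Hölder-bounded classes are learnable with polynomial update time, polynomially many prediction errors and characteristic samples of polynomial size. The result follows from a theorem on lexicons of arbitrary size, in which only the number of type assignments in excess of one per symbol is bounded. The structure language of such a grammar is determined by its fragments with a bounded number of nodes, and can be reconstructed from them in polynomial time.

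We also show that the degree of the data bound must grow with $k$. For learning from strings, already with 2-max-valued grammars over a fixed alphabet, neither the number of examples nor the number of errors has any computable bound.

*Keywords:* grammar induction, identification in the limit, polynomial time and data, categorial grammar, lexical ambiguity, regular tree languages

## 1. Introduction

How much time and data does it take to learn a categorial grammar in which words may be ambiguous? Kanazawa [1] proved that any fixed bound on the number of types per word makes these grammars identifiable in the limit from positive examples. For *rigid* grammars, with one type per word, the unification procedure of Buszkowski and Penn [2] learns efficiently from structures. Once a word has two types, the learner must decide which occurrences belong together. Kanazawa's learner searches through the possible groupings, of which there are exponentially many.

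Costa Florêncio [3] showed that finding a grammar of bounded value consistent with a sample is NP-hard. Costa Florêncio and Fernau [4] strengthened this to W[2]-hardness, introduced the sum-value and the Hölder norms as measures of ambiguity, and looked for parameters that make learning tractable. Their fixed-parameter algorithms also bound the number of unification steps, and thereby the size of the sample. They point out that hardness of consistency does not rule out an efficient learner, and name Yokomori's criterion as one meaning of efficiency.

We determine whether such learners exist.

- From structures, they do (Theorems 5 and 6). One learner meets both the error bound of Pitt and Yokomori [5, 6], with arbitrary categorial grammars as intermediate hypotheses, and the time-and-data criterion of de la Higuera [7]. It also identifies the target exactly from random examples. It applies to arbitrarily large lexicons, provided that the total number of surplus type assignments is bounded.
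- The amount of data cannot be bounded by $f(k)\,n^{O(1)}$, where $k$ is the sum-value and $n$ the size of the target (Proposition 13).
- From strings, no computable bound is possible (Theorem 14).

*Earlier work.* Sakakibara's reversible grammars [8] and the discrete categorial grammars of Besombes and Marion [9] are learnable from positive structures with polynomial update time. They permit ambiguous words, but impose a determinism condition on the grammar; we impose none. Arimura, Shinohara and Otsuki [10] treat bounded unions of tree patterns, where the choice is made once, rather than at every node. To our knowledge, polynomial learnability was open even for 2-valued grammars over a fixed alphabet.

Lemma 10 is related to the isolation of terms in learning DNF formulas [11] and to characterizing contexts in distributional learning [12]. Theorem 14 uses Hartmanis's encoding of computations [13]. De la Higuera [7] used undecidability to exclude polynomial samples for the class of *all* context-free grammars. Our bound concerns a fixed number of rules, and counts examples regardless of their length.

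## 2. Categorial Grammars, Type Graphs and Patterns

We follow the notation of [1, 4]. A *classical categorial grammar* (CCG) $G$ is a finite set of assignments of types to symbols. Types combine by $B/A,\,A\Rightarrow B$ and $A,\,A\backslash B\Rightarrow B$, and $/$ associates to the left. *Structures* are terms built from symbols by `fa` and `ba`. Those that derive the distinguished primitive type $t$ form $\mathrm{FL}(G)$, and their yields form $\mathrm L(G)$. We put the functor first by writing
$$s\cdot_{\mathtt f}u=\mathtt{fa}(s,u),\qquad s\cdot_{\mathtt b}u=\mathtt{ba}(u,s),$$
and call $\mathtt f$ and $\mathtt b$ *directions*.

The size of $G$ is the number of occurrences of primitive types in it. The size of a structure is its number of symbol occurrences, and $\|D\|$ is the total size of a sample $D$. The *value* $v_G(a)$ is the number of types assigned to $a$.

**Def. 1** *The* excess *of $G$ is $\sum_a\max(v_G(a)-1,0)$. A* bounded class *consists of all CCGs over a fixed finite alphabet whose value function lies in a fixed finite set.*

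Rigid grammars are those of excess 0. The classes $\mathcal G_{k\text{-max-val}}$, $\mathcal G_{k\text{-sum-val}}$ and $\mathcal G_{H(k,p)}$ of [4] bound the maximum, the sum and the $p$-norm of $v_G$ by $k$. All of them are bounded classes.

It will be convenient to allow recursive types.

**Def. 2** *A* type graph *consists of finitely many* categories, entries *$(a,X)$ with $a$ a symbol and $X$ a category, and* rules *$F\cdot_dA\Rightarrow B$. Here $F$ is the* functor, *$A$ the* argument, *and $B$ the* parent *of $F$. Each category is the functor of at most one rule, and the parent relation forms a forest.*

The sets $L_G(B)$, or simply $L(B)$, are the least ones with $a\in L(X)$ for each entry and $L(F)\cdot_dL(A)\subseteq L(B)$ for each rule. We say that the entry *produces* $X$ and the rule produces $B$. A category is *branching* if at least two entries or rules produce it.

A structure is *typable* if it lies in some $L(B)$. Two graphs are *equivalent* if they have the same typable structures. A graph is *productive* if no $L(B)$ is empty. Values and excess are defined by counting entries.

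A CCG is a type graph whose categories are its subtypes. Conversely, call a graph *classical* if no two rules share the triple $(d,A,B)$, and the edges from functors to their parents and arguments form no cycle. Naming its roots by distinct primitive types then gives distinct types to all categories. This yields a CCG with the same values and the same sets $L(B)$. As in [4], types in hypotheses may be stored as DAGs.

For an entry $e=(a,X)$, let $X=T_e^0,T_e^1,\dots,T_e^{\ell(e)}$ be its *path* to a root, with rules
$$T_e^{i-1}\cdot_{d_e^i}A_e^i\Rightarrow T_e^i .$$
Any type graph can be turned into a CCG in polynomial time, if values may increase. Regard all categories as primitive. For every $e$ and $m\le\ell(e)$, give $a$ the type that takes $A_e^1,\dots,A_e^m$ in the directions $d_e^1,\dots,d_e^m$ and yields $T_e^m$. The sets $L(B)$ do not change.

Every structure has a unique form $(\cdots(a\cdot_{d_1}s_1)\cdots)\cdot_{d_m}s_m$. We view it as a tree whose root carries the *frame* $a\,d_1\cdots d_m$, of *arity* $m$, and has $s_i$ in *slot* $i$. The word *node* refers to this tree, while *subterm* refers to the binary term.

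**Def. 3** *A* pattern *is such a tree in which slots may be empty. A structure* extends *a pattern if it arises by filling the empty slots. A* labelling *in $G$ gives every node an entry $e=(a,X)$ such that its frame is $a\,d_e^1\cdots d_e^m$ for some $m\le\ell(e)$. The node then has category $T_e^m$, and a child in slot $i$ is required to have category $A_e^i$. A pattern* admits *the root labels and root categories of its labellings, and is* typable *if it has a labelling.*

We write $|P|$ for the number of nodes of $P$, $P|_v$ for the subpattern at $v$, and $vi$ for slot $i$ of $v$. The pattern $P^j$ keeps only the first $j$ directions and slots of the root. Frames are identified with one-node patterns. Finally, $\Pi_r(G)$ is the set of typable patterns with at most $r$ nodes. Three facts are immediate.

- **(F1)** A structure admits $B$ if and only if it lies in $L(B)$.
- **(F2)** A pattern admits whatever a structure extending it admits. In a productive graph, every labelled pattern extends to a labelled structure.
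- **(F3)** A pattern admits $e$ if and only if its root frame fits $e$ and the content of each occupied slot $i$ admits $A_e^i$. Hence, if a subpattern is replaced by one that admits no new category, the nodes above it admit no new entry.

**Ex. 4** *The grammar with $\mathtt 0\mapsto p$, $\mathtt 1\mapsto t$ and $\mathtt{nand}\mapsto t/p/p,\ t/p/t,\ t/t/p,\ p/t/t$ has excess 3 and generates the true NAND formulas. The type of an occurrence of $\mathtt{nand}$ can depend on arbitrarily distant leaves. The pattern with root frame $\mathtt{nand}\,\mathtt{ff}$, with $\mathtt 0$ in slot 1 and slot 2 empty, admits $t$ but not $p$.*

## 3. Efficient Learning from Positive Samples

A learner *identifies* a nonempty language $L$ if, on every enumeration of $L$ (a *text*), its hypotheses converge to a grammar for $L$ [14]. A *prediction error* occurs when the next example lies outside the current hypothesis. A finite $S\subseteq L$ is a *characteristic sample* if the learner returns a grammar for $L$ on every finite sequence from $L$ that contains all of $S$.

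With a growing lexicon, even the smallest structure of a rigid grammar can be exponentially large. We therefore use the *thickness* $\tau$ [15]: the least number such that every nonempty $L(B)$ has a member of size at most $\tau$.

Call a type *useful* if it occurs in a derivation of $t$. A *probabilistic version* of $G$ generates derivations from $t$ downwards, expanding each useful type independently by a random entry or rule, and terminates almost surely. It has *margin* $\eta>0$ if the following hold:

- each useful type occurs with probability at least $\eta$;
- each entry that can be the root label of a structure of useful type $B$ is the root label of a random derivation of $B$ with probability at least $\eta$.

**Thm. 5** *For every $k$ there are a constant $c$ and a learner $\varphi$, depending only on the set $D$ of structures seen, with the following properties. Let $G$ be a CCG over any alphabet, of excess at most $k$, size $n$ and thickness $\tau$, with $L=\mathrm{FL}(G)\neq\emptyset$.*

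1. *$\varphi(D)$ is computed in time polynomial in $\|D\|$, and is a CCG that generates all of $D$.*
2. *$\varphi$ identifies $L$ with $O(n^c)$ mind changes and prediction errors on every text.*
3. *$L$ has a characteristic sample of $O(n^c)$ structures, each of size $O(n\tau)$.*
4. *For $0<\delta\le 1/2$, a sample of $O(\eta^{-c}\log(n/\delta))$ independent structures from a probabilistic version of $G$ with margin $\eta$ is characteristic with probability at least $1-\delta$.*

**Thm. 6** *Every bounded class $\mathcal G$ has a learner with properties 1–4 for all $G\in\mathcal G$ such that, in addition, the sample in 3 has total size polynomial in $n$, and the hypothesis belongs to $\mathcal G$ once that sample has been seen.*

The implied constants depend only on $k$ or on $\mathcal G$. Both theorems are proved in Section 6.

## 4. Formal Language Results

Fix a set $\Gamma$ of symbols and a number $\kappa\ge1$. Symbols outside $\Gamma$, and their frames, are *plain*. A graph is *$(\Gamma,\kappa)$-bounded* if it has at most $\kappa$ entries with symbols in $\Gamma$ (*$\Gamma$-entries*) and at most one entry for each plain symbol. A plain frame then admits at most one category.

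A category is *open* if some plain frame admits it, and *closed* otherwise. Ancestors of open categories are open. In a productive $(\Gamma,\kappa)$-bounded graph, fewer than $\kappa$ closed categories are branching. Indeed, with the entries attached as leaves, the closed categories form a forest with at most $\kappa$ leaves.

### *4.1. Small witnesses*

The following lemma is the core of the paper. Its bound depends neither on the size of the lexicon nor on the lengths of the types.

**Lem. 7** *There is a number $\rho=2^{2^{O(\kappa)}}$ with the following property. Let $G$ and $H$ be $(\Gamma,\kappa)$-bounded, with $G$ productive. Write $E(P)$ for the set of entries of $H$ that $P$ admits. Suppose that $P$ is labelled in $G$ and that*

*(i) every smaller pattern labelled in $G$ is typable in $H$;*

*(ii) no smaller pattern $P'$ labelled in $G$, with the same root frame and root label, has $E(P')\subseteq E(P)$.*

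*Then $|P|\le\rho$.*

**Proof.** Consider a node $v$. At most $\kappa$ entries of $H$ have its symbol. For each of them that is excluded by the content of a slot, keep one such slot, and empty all others. This preserves $E(P|_v)$, so by (ii) nothing has been removed. Thus $v$ has at most $\kappa$ children. If $v$ is plain and not the root, then by (i) its only entry in $H$ is admitted, so $v$ is a leaf.

It remains to bound the height. Take a branch $v_0,\dots,v_{h+1}$ from the root to a leaf, with $v_{j+1}=v_ji_j$. Let $v_j$ have label $e_j$, arity $m_j$ and subpattern $P_j$. For $1\le j\le h$, the label $e_j$ is a $\Gamma$-entry and $E(P_j)$ is a set of $\Gamma$-entries.

*Open categories.* Suppose that $2\le j\le h$ and the category of $v_j$ is open. Choose a plain frame $b_j$ that admits it in $G$. By (i), $b_j$ admits exactly one category $B_j$ of $H$. The pattern $P_j$ does not admit $B_j$, since otherwise replacing it by $b_j$ would contradict (ii). Let $X_j$ be the set of $\Gamma$-entries $f$ of $H$ with $A_f^{i_{j-1}}=B_j$. Give $j$ the colour
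$$(e_{j-1},\ e_j,\ X_j,\ E(P_j)).$$

Suppose that $j<j'$ have the same colour. If $i_{j-1}=i_{j'-1}$, then $v_j$ and $v_{j'}$ have the same category and label, hence the same frame. So $P_{j'}$ can replace $P_j$, contrary to (ii).

Otherwise, take a new root with label $e_{j-1}$ and arity $\ell(e_{j-1})$. Put $b_j$ in slot $i_{j-1}$ and $P_{j'}$ in slot $i_{j'-1}$. This pattern is labelled in $G$. An entry of $H$ that it admits must lie in $X_j$, by the first of these slots, and outside $X_{j'}=X_j$, by the second. So it is not typable in $H$. As $j'\ge3$, it has $|P_{j'}|+2<|P|$ nodes, contrary to (i).

Hence at most $\kappa^24^\kappa+1$ of the nodes $v_1,\dots,v_h$ have open categories.

*Closed categories.* Consider a run of consecutive nodes among $v_1,\dots,v_h$ whose categories are closed. For indices $j<j'$ in the run, there are no numbers $l,l'$ with
$$e_j=e_{j'},\qquad i_j\le l\le m_j,\qquad l'\le\min(l,m_{j'}),\qquad E(P_{j'}^{\,l'})=E(P_j^{\,l}).\tag{1}$$
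For otherwise, empty the first $l$ slots of $v_j$ and insert the contents of the first $l'$ slots of $v_{j'}$. The result is labelled in $G$, and is smaller because $i_j\le l$. Any entry now admitted at $v_j$ lies in $E(P_{j'}^{\,l'})=E(P_j^{\,l})$ and is compatible with the unchanged slots beyond $l$. It therefore lies in $E(P_j)$, which contradicts (ii).

Call $j$ a *reset* if $T_{e_j}^l$ is branching for some $l$ with $i_j\le l\le m_j$. This category is closed, so each entry offers fewer than $\kappa$ values of $l$. By (1), different resets have different triples $(e_j,l,E(P_j^{\,l}))$. Cutting the run after each reset thus leaves at most $\kappa^22^\kappa$ pieces.

Let $\mu(B)$ be the least size of a member of $L_G(B)$. If $l\ge1$ and $T_e^l$ is not branching, then
$$\mu(T_e^l)=\mu(T_e^{l-1})+\mu(A_e^l).\tag{2}$$
Consequently, the value of $\mu$ on the category of $v_j$ strictly decreases along a piece.

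Let $c_j<\kappa$ count the branching categories among $T_{e_j}^1,\dots,T_{e_j}^{m_j}$. Suppose that $j<j'$ in one piece have the same triple $(e_j,c_j,E(P_j))$. Then (1) forces $m_{j'}>m_j$. Since $c_j=c_{j'}$, no $T_{e_j}^l$ with $m_j<l\le m_{j'}$ is branching. By (2), $\mu$ is larger at $v_{j'}$ than at $v_j$, a contradiction.

So a piece has at most $\kappa^22^\kappa$ nodes, and a run at most $\kappa^44^\kappa$. Together with the bound on open categories, this gives $h=2^{O(\kappa)}$. □

Let $\pi(B)$ be the set of patterns with at most $\rho$ nodes that admit $B$ in $G$.

**Cor. 8** *Let $G$ and $H$ be as in Lemma 7.*

*(a) If all of $\Pi_\rho(G)$ is typable in $H$, then so is every structure typable in $G$.*

*(b) For every structure $s$ labelled in $G$, there is a labelled pattern with at most $\rho$ nodes, with the same root frame and root label, that admits in $G$ only entries admitted by $s$.*

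*(c) $\pi(A)=\pi(B)$ if and only if $L_G(A)=L_G(B)$.*

**Proof.** For (a), a smallest pattern labelled in $G$ and not typable in $H$ satisfies (i) and (ii). For (b), take $H=G$ and a smallest pattern with the other required properties. For (c), a structure in $L(A)\setminus L(B)$ yields a member of $\pi(A)\setminus\pi(B)$ by (b). Conversely, $L(B)$ determines $\pi(B)$ by (F2). □

### *4.2. A normal form*

Let $z$ be a new plain symbol, and let $G_A$ be $G$ with the additional entry $(z,A)$. A productive $(\Gamma,\kappa)$-bounded graph is *normal* if:

- **(N1)** deleting any rule makes some typable structure untypable;
- **(N2)** $G_A$ and $G_{A'}$ are inequivalent for distinct open categories $A,A'$.

**Lem. 9** *Every $(\Gamma,\kappa)$-bounded graph is equivalent to a normal one whose values are no larger.*

**Proof.** Among the equivalent graphs with no larger values, let $G$ have the least total number of categories and rules. A category with empty language could be deleted, along with all rules that mention it. So $G$ is productive, and it clearly satisfies (N1).

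Suppose that $A\ne A'$ violate (N2). They have the same depth in the forest, since the depth of $X$ is the largest number of arguments that $z$ can take in $G_X$. Redirect every entry and rule that produces $A'$ so that it produces $A$. By the equality of depths, the result $G'$ is a type graph.

A *context* $C$ is a structure with a hole in place of one subterm. It *accepts* $X$ if it has a derivation when the hole is given category $X$. Since $A$ is open, some structure has $A$ as its only category. Let $C^\circ$ arise from $C$ by substituting this structure for every $z$. Then $C$ accepts $X$ in $G_A$ exactly when $C^\circ[z]$ is typable in $G_X$. Hence, in $G_A$, the same contexts accept $A$ and $A'$.

We show that $s$ is typable in $G_A$ if and only if it is typable in $G'_A$. We use induction on weight, where $z$ weighs 1 and other symbols weigh 2. A derivation that uses none of the redirected entries and rules is valid in both graphs. Otherwise write $s=C[u]$, where $u$ is a lowest subterm whose derivation ends with one of them. Then $u$ has category $A'$ in $G_A$ and category $A$ in $G'_A$, and $C[z]$ is lighter than $s$.

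- If the derivation is in $G_A$, then $C$ accepts $A'$ there, hence also $A$. So $C[z]$ is typable in $G_A$, and by induction in $G'_A$. Therefore $C[u]$ is typable in $G'_A$.
- If it is in $G'_A$, then $C[z]$ is typable there, and by induction in $G_A$. So $C$ accepts $A$, hence $A'$, in $G_A$. Therefore $C[u]$ is typable in $G_A$.

Thus $G'$ is equivalent to $G$. But $A'$ has empty language in $G'$ and can be deleted, contrary to the choice of $G$. □

### *4.3. Isolating a category*

An example need not reveal which entry was used at a node. We now show that a small pattern can force a subterm to belong to a prescribed category.

**Lem. 10** *Let $G$ be normal and let $F$ be a functor. There are a labelled pattern $P$ with $|P|\le\rho+\kappa\rho^2$, a node $v$ of $P$ with label $e$, and a number $j$ less than the arity of $v$, such that $T_e^j=F$ and*
$$(s|_v)^j\in L(F)\quad\text{for every typable structure } s \text{ extending } P.$$

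**Proof.** By (N1) and Corollary 8(a), some $P_0\in\Pi_\rho(G)$ becomes untypable when the rule of $F$ is deleted. So every labelling of $P_0$ has a node whose label $e$ satisfies $T_e^j=F$ for some $j$ less than its arity.

For a typable structure $s$ extending $P_0$, put
$$N(s)=\{(v,j): v\text{ is a node of }P_0\text{ and }(s|_v)^j\in L(F)\}.$$
Choose $s_0$ with $|N(s_0)|$ least, fix a labelling of $s_0$, and restrict it to $P_0$.

For each node $v$ of $P_0$ and each entry $f$ for its symbol, consider the first slot $i$, if any, with $s_0|_{vi}\notin L(A_f^i)$. If this slot is empty in $P_0$, fill it with the pattern that Corollary 8(b) provides for $s_0|_{vi}$. The result is a labelled pattern $P$ of the stated size.

We claim that, for all nodes $v$ of $P_0$ and all $j$, every entry admitted by $(P|_v)^j$ is admitted by $(s_0|_v)^j$. Proceed upwards in $P_0$. Suppose that $f$ is admitted by the former but not by the latter. Their frames agree, so the slot $i$ considered for $v$ and $f$ exists and satisfies $i\le j$. It is occupied in $P$. By induction or by construction, $P|_{vi}$ has the same root frame as $s_0|_{vi}$ and admits no further entries. So it does not admit $A_f^i$, a contradiction.

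By the claim and (F2), every typable $s$ extending $P$ has $N(s)\subseteq N(s_0)$. Minimality gives $N(s)=N(s_0)$. Finally, the fixed labelling of $P_0$ has a node $v$ with label $e$ and $T_e^j=F$ for some $j$ less than its arity. This pair $(v,j)$ lies in $N(s_0)$, hence in every such $N(s)$. □

### *4.4. Thickness*

The next argument uses a variant of van Benthem's count invariants [16].

**Lem. 11** *A $k$-sum-valued CCG of size $n$ has thickness at most $kn^{k-1}$.*

**Proof.** For every type $B$ with $L(B)\ne\emptyset$, choose the last entry or rule in a derivation of a smallest member. Following these choices yields a smallest member $s_B$. The chosen rules partition these types into paths $T_e^0,\dots,T_e^{m_e}$, one for each of $q\le k$ chosen entries.

Define $\gamma(B)\in\mathbb Z^q$ by recursion on the length of $B$. Let $\gamma(T_e^{m_e})$ be the unit vector of $e$, and put
$$\gamma(T_e^{i-1})=\gamma(T_e^i)-\gamma(A_e^i)\qquad(1\le i\le m_e).$$
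Then $\|\gamma(B)\|_1$ is at most the number of primitive occurrences in $B$, hence at most $n$.

Let $C$ be the matrix with rows $\gamma(T_e^0)$, and let $x_B$ count the uses of each entry in $s_B$. Induction on the derivation gives $x_BC=\gamma(B)$. The vectors $x_B$ for the ends of the paths therefore form an integer inverse of $C$. So $\det C=\pm1$, and their coordinates are, up to sign, minors of $C$ of order $q-1$. These are at most $n^{q-1}$. Every $s_B$ is a subterm of the structure at the end of its path, which has size at most $qn^{q-1}$. □

## 5. Reconstruction from Small Patterns

### *5.1. Outline*

Only boundedly many decisions can be found by exhaustive search. This suffices for the forest, because its open part can be read from the data and its closed part has few leaves. It does not suffice for the arguments, whose number is unbounded. Lemma 10 lets us observe the language of almost every argument, and Corollary 8(c) lets us match that language with a category.

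### *5.2. The algorithm*

**Thm. 12** *For every $k$ there are a number $r$ and a polynomial-time algorithm that, given a finite set $\Pi$ of patterns, either fails or returns a type graph of excess at most $k$. If $\Pi=\Pi_r(G)$ for a productive graph $G$ of excess at most $k$, it returns a graph equivalent to $G$.*

**Proof.** Put $\kappa=3k+1$ and $r=2\rho+\kappa\rho^2$. The algorithm lists candidates $H$. It returns the first that is productive, has excess at most $k$, and satisfies $\Pi_r(H)=\Pi$. This test is polynomial: the $n$ typable frames of a graph have arity less than $n$, so they form $O(n^{2r})$ patterns with at most $r$ nodes, and each can be checked by (F3).

Assume that $\Pi=\Pi_r(G)$. If $H$ passes, then at most $2k$ symbols have several entries in $G$ or in $H$, and each graph has at most $3k$ entries for them. Corollary 8(a), applied in both directions, shows that $H$ is equivalent to $G$.

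It remains to list a candidate that passes. We make a bounded number of guesses, each among polynomially many possibilities, and try all combinations. An attempt is abandoned if one of its steps cannot be carried out.

First guess the set $\Gamma$ of at most $k$ symbols with several entries in $G$. Equivalent productive graphs have the same typable patterns, so by Lemma 9 we may assume that $G$ is normal. Its typable frames are the one-node members of $\Pi$.

*Step 1: the open categories.* Let the plain frames $b,b'$ admit $A,A'$. For a pattern $Q$, let $Q[b]$ arise by changing each frame $z\,d_1\cdots d_j$ into $b\,d_1\cdots d_j$, and shifting the slots of that node by the arity of $b$. Then $Q$ is typable in $G_A$ if and only if $Q[b]$ is typable in $G$. By (N2) and Corollary 8(a), $A=A'$ holds exactly when
$$Q[b]\in\Pi\iff Q[b']\in\Pi\qquad\text{for all }Q\text{ with }|Q|\le\rho .$$
Only the polynomially many $Q$ built from typable frames of $G_A$ or $G_{A'}$ matter. We thus obtain the open categories as classes of plain frames. The frames of arity 0 give the plain entries. If $bd\in\Pi$, the category of $b$ is a functor with direction $d$, and its parent is the category of $bd$. If there is no such $d$, it is a root.

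*Step 2: the rest of the forest.* For each $\Gamma$-entry, guess its longest frame, and the position and identity of the first open category on its path, if any. For each pair of $\Gamma$-entries, guess the positions at which their paths first meet, if they do. Every category lies on the path of an entry. So we now know all of $G$ except the argument $\alpha(X)$ of each functor $X$.

*Step 3: observing the arguments.* For every functor $X$, we either guess $\alpha(X)$ or compute $\pi(\alpha(X))$.

Suppose that $X$ is open, admitted by a plain frame $b$ of arity $m$, and has direction $d$. A pattern $Q$ admits $\alpha(X)$ exactly when the pattern with root $bd$ and with $Q$ in slot $m+1$ is typable. Hence $\Pi$ gives $\pi(\alpha(X))$.

Call a closed functor *final* unless its parent is a closed, non-branching functor. The path of a $\Gamma$-entry has at most $\kappa$ final functors, so there are at most $\kappa^2$ in all. For each final $F$, guess $\alpha(F)$ and the data $P,v,j$ of Lemma 10. Note that $P$, without its labels, belongs to $\Pi$.

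Now let $X$ be a closed functor that is not final. Let $F$ be its nearest final ancestor, at distance $u$, with data $P,v,j$. The categories above $X$, up to and including $F$, are non-branching. So every entry whose path contains $F$ has $X$ on its path, $u$ steps earlier. For $i=j-u+1$, this has two consequences:

- the label $e$ of $v$ satisfies $A_e^i=\alpha(X)$;
- every structure in $L(F)$ with root arity $j$ has a member of $L(\alpha(X))$ in slot $i$.

If slot $vi$ is occupied in $P$, guess $\alpha(X)$. This happens at most $r$ times for each $F$. Otherwise, let $P[Q]$ be $P$ with $Q$ in that slot. Then
$$P[Q]\text{ is typable}\iff Q\text{ admits }\alpha(X).$$
From right to left, combine the two labellings. From left to right, extend $P[Q]$ to a typable structure $s$. Lemma 10 gives $(s|_v)^j\in L(F)$. So $s|_{vi}\in L(\alpha(X))$, and this structure extends $Q$. Since $|P[Q]|\le r$ whenever $|Q|\le\rho$, we can read $\pi(\alpha(X))$ from $\Pi$.

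*Step 4: choosing the arguments.* Compute $\pi(B)$ for all categories $B$ by (F3), in order of increasing pattern size. Whether the content of a slot admits $\alpha(X)$ is known from Step 3 or, if $\alpha(X)$ was guessed, from an earlier stage of this computation.

Keep all guessed arguments. For each other functor $X$, choose as its argument any $B$ with $\pi(B)=\pi(\alpha(X))$. Call the resulting graph $H$.

By Corollary 8(c), every chosen argument has the same language in $G$ as the true one. Induction on the size of structures gives $L_H(B)=L_G(B)$ for all $B$. So $H$ is productive, is equivalent to $G$, and has the same entries. It passes the test. □

## 6. Consequences for the Complexity of Learning

**Proof of Theorem 5.** In the type graph of $G$, keep only the categories, entries and rules used in derivations of $t$. Add a new symbol $\top$, new categories $t_0,t_1$, the entry $(\top,t_1)$, and the rule $t_1\cdot_{\mathtt f}t\Rightarrow t_0$. The resulting graph $G^\top$ is productive and has excess at most $k$. Its typable structures are exactly the subterms of the structures $\top\cdot_{\mathtt f}s$ with $s\in L$.

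Let $\Pi(D)$ consist of the patterns with at most $r$ nodes that are extended by a subterm of some $\top\cdot_{\mathtt f}s$ with $s\in D$. It is computable in polynomial time. For $D\subseteq L$ we have
$$\Pi(D)\subseteq\Pi_r(G^\top),\qquad|\Pi_r(G^\top)|=O(n^{2r}).$$
Call $D$ *complete* if the inclusion is an equality.

The learner runs the algorithm of Theorem 12 on $\Pi(D)$. It additionally requires of a candidate that $\top$ have a single entry, whose category is a functor with some argument $t'$. The candidate constructed in that proof for $G^\top$ meets this requirement. If a graph $H$ is returned and $D\subseteq L_H(t')$, the learner outputs a CCG for $L_H(t')$.

Otherwise it outputs a *default grammar*. For each frame $a\,d_1\cdots d_m$ in $\Pi(D)$ with $a\ne\top$, this grammar gives $a$ the type that takes $m$ arguments of type $t$ in these directions and yields $t$. It generates all of $D$, which proves 1.

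If $D$ is complete, then $H$ is equivalent to $G^\top$, and so $L_H(t')=L$. Complete samples are therefore characteristic, and the learner converges on every text. Both $H$ and the default grammar depend only on $\Pi(D)$. While this set stays the same, the output changes at most once, from the former to the latter. So there are $O(n^{2r})$ mind changes. By 1, every prediction error causes a mind change. This proves 2.

Every member of $\Pi_r(G^\top)$ extends to a typable structure of size $O(n\tau)$. Its category can be reached from $t_0$ through functors and arguments without repeating a category. Filling the siblings along this route with smallest structures gives a context of size $O(n\tau)$. One such example for each pattern forms a complete sample, which proves 3.

For 4, fix a labelled member of $\Pi_r(G^\top)$ with root category $B$. With probability at least $\eta$, the category $B$ occurs in the derivation of a random $\top\cdot_{\mathtt f}s$. Below its first occurrence in breadth-first order lies a random derivation of $B$. This agrees with the at most $r$ prescribed labels with probability at least $\eta^r$. By the union bound, $\lceil\eta^{-(r+1)}\ln(|\Pi_r(G^\top)|/\delta)\rceil$ examples are complete with probability at least $1-\delta$. We may take $c=2r$. □

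**Proof of Theorem 6.** The sum-values in $\mathcal G$ are bounded by some $k$, so Lemma 11 gives the claim on the size of the sample.

To obtain hypotheses in $\mathcal G$, let $\Gamma$ be the whole alphabet together with $\top$, and use $\kappa=k+1$ throughout. There are now no open categories. Normality is reached from $G^\top$ just by deleting superfluous rules and categories with empty language. These deletions preserve the values, keep the graph classical, and leave $t$ a root.

In Step 4, choose the arguments in the following order. First mark all roots. As long as some unmarked functor has a marked parent and a marked permissible argument, give it that argument and mark it. The true arguments are permissible and create no cycle, so every category gets marked. The chosen arguments create no cycle either.

Two rules that produce the same category have final functors. They keep their true arguments and hence have different triples $(d,A,B)$. So $H$ is classical. The functor $t_1$ is final as well, so its argument is the root $t$.

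We may therefore restrict the test to classical candidates in which $t'$ is a root and whose values, apart from that of $\top$, are allowed in $\mathcal G$. Such a candidate is $(\Gamma,\kappa)$-bounded, so Corollary 8(a) still applies. Dropping the entry of $\top$ gives a member of $\mathcal G$ for $L_H(t')$, which the learner outputs. The rest of the previous proof is unchanged. □

The hardness results for learning in [3, 4] concern learners that are at once *responsive* (they always answer), *consistent* (their answers cover the data) and *prudent* (their answers lie in the class). Our learner has the first two properties. Withholding the default grammar makes it consistent and prudent. Replacing the default by a fixed member of $\mathcal G$ makes it responsive and prudent. For every bounded class, any two of the three are thus compatible with polynomial time, data and mind changes.

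## 7. Lower Bounds

The bounds in this section hold for all learners, computable or not. They use Angluin's tell-tale argument [17]. If a learner identifies $L'\subsetneq L$, then no characteristic sample of $L$ is contained in $L'$. Otherwise the learner would eventually output only grammars for $L$ on a text for $L'$.

### *7.1. Structures*

The first part of the next proposition excludes a fixed-parameter bound on the data. The second shows that excess cannot be replaced by max-value in Theorem 5.

**Prop. 13** *(a) A learner for the $(2d+3)$-sum-valued structure languages over $\{a,b\}$ needs a characteristic sample of total size at least $n^d$ for some rigid target of size $n+2$.*

*(b) A learner for the 2-max-valued structure languages over $2m+1$ symbols needs a characteristic sample of $2^m$ structures for some rigid target of size $O(m)$.*

**Proof.** (a) Take $b\mapsto t$ and $a\mapsto t/t/\cdots/t$, with $n$ arguments. For an address $i_1\cdots i_d\in\{1,\dots,n\}^d$, consider the structures with no $a$-node at that address. They form a proper sublanguage, generated as follows, with $p_0=t$. Give $b$ the types $p,p_0,\dots,p_d$. Give $a$ the type $p/p/\cdots/p$ and, for $1\le j\le d$, the type with result $p_{j-1}$ that has argument $p_j$ in slot $i_j$ and $p$ elsewhere. These are $2d+3$ assignments. So a characteristic sample must contain an $a$-node at each of the $n^d$ addresses.

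(b) Take $0_i,1_i\mapsto p_{i-1}/p_i$ for $1\le i\le m$, and $e\mapsto p_m$, with distinguished type $p_0$. There is one structure for each $x\in\{0,1\}^m$. Given $x$, add the type $q_{i-1}/q_i$ to the symbol that agrees with $x$ at position $i$, and $q_{i-1}/p_i$ to the other one. With distinguished type $q_0$, this 2-max-valued grammar generates all the structures except that of $x$. So none can be omitted from a characteristic sample. □

### *7.2. Strings*

Kanazawa transfers learnability from structures to strings by means of finite elasticity. No quantitative version of this transfer is possible, even for very simple targets.

**Thm. 14** *There are an alphabet $\Sigma$ and a number $k$ such that the languages $U_m=\{w\in\Sigma^*:|w|>m\}$ have $k$-sum-valued grammars of size $O(m)$, and the following holds. For every learner of $\mathcal L_{k\text{-sum-val}}$ and every computable function $g$, there are infinitely many $m$ for which*

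1. *every characteristic sample of $U_m$ has more than $g(m)$ strings;*
2. *some text for $U_m$ causes more than $g(m)$ mind changes and prediction errors.*

*The same holds for $\mathcal L_{2\text{-max-val}}$ over a suitable fixed alphabet, with homomorphic images of the $U_m$ as targets.*

**Proof.** Fix a deterministic Turing machine whose halting problem on the inputs $1^m$, $m\ge1$, is undecidable. Let it start in the configuration $1^mq_0$ and never return to the state $q_0$. If it halts on $1^m$, let $c_m\in\Delta^*$ list its configurations, with separators and with every second one reversed. The symbol $q_0$ occurs in $c_m$ only at position $m+1$.

The set $V$ of these words has a context-free complement [13]. Moreover, $|c_m|>g(m)$ for infinitely many halting inputs, since otherwise halting would be decidable.

Let $\Sigma=\Delta\cup\{\#\}$, with $\#$ new. Then $K=\Sigma^+\setminus V\#^+$ is context-free. For a halting input $m$, put $N=|c_m|$, and for $1\le i\le j\le N$ put
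$$U_m^{i,j}=U_m\setminus\{x\,c_m\#^l: |x|=m,\ i\le l\le j\}.$$
We claim that $U_m^{i,j}$ is the union of the five products
$$\Sigma^mK,\qquad(\Sigma\cup\Sigma^2)^{m-1}\Sigma\,q_0\Sigma^+,\qquad\Sigma^{2m}\Sigma^+q_0\Sigma^+,$$
$$\Sigma^m\Sigma^+\Delta\Sigma^{i-1},\qquad\Sigma^m\Sigma^+\#^{j+1}.$$
All five are contained in $U_m$. A word of $U_m$ outside the first has the form $x\,c_{m'}\#^l$, with $|x|=m$ and $l\ge1$. It lies in the second exactly when $m'<m$, and in the third exactly when $m'>m$. If $m'=m$, it lies in the fourth exactly when $l<i$ (here we use $i\le N$), and in the fifth exactly when $l>j$. This proves the claim.

All factors come from a fixed finite list of $\varepsilon$-free context-free languages. Fix grammars for them in Greibach normal form, with disjoint nonterminals and $R$ rules in total. For a product whose factors have start symbols $S_1,\dots,S_u$, add a rule $t\to a\beta S_2\cdots S_u$ for every rule $S_1\to a\beta$. The union then has a grammar with at most $k=6R$ rules. Replace each rule $A\to aB_1\cdots B_u$ by the assignment $a\mapsto A/B_u/\cdots/B_1$. This shows that all $U_m^{i,j}$ are $k$-sum-valued. In the same way, $U_m=\Sigma^m\Sigma^+$ has a $k$-sum-valued grammar of size $O(m)$.

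The $N$ sets $U_m\setminus U_m^{i,i}$ are nonempty and pairwise disjoint. A characteristic sample meets each of them, which proves 1.

For 2, use the chain
$$U_m^{1,N}\subsetneq U_m^{2,N}\subsetneq\cdots\subsetneq U_m^{N,N}\subsetneq U_m .$$
Enumerate its first member until the learner outputs a grammar for it. Then present a word from the second member that lies outside the first, and enumerate the second until the learner outputs a grammar for that. Continuing in this way gives a text for $U_m$ with at least $N$ prediction errors and $N$ mind changes.

Finally, replace each $a\in\Sigma$ by a block $h(a)=a_1\cdots a_k$ of new symbols. Given a $k$-sum-valued grammar $G$, assign to each $a_i$ a new primitive type $p_{a,i}$. If $a$ has an $i$th type $T$, also assign to $a_i$ the type that takes $p_{a,i+1},\dots,p_{a,k}$ on the right, then $p_{a,i-1},\dots,p_{a,1}$ on the left, and yields $T$.

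Only $a_i$ has type $p_{a,i}$, and the new complex types are never arguments. Hence this 2-max-valued grammar generates exactly $h(\mathrm L(G))$. It is larger than $G$ by at most an additive constant. Since $h$ is injective, both arguments carry over. □

The languages in this proof have context-free grammars with at most $k$ rules. The theorem therefore also applies to Shinohara's learnable classes of length-bounded elementary formal systems [18], for any sufficiently large fixed number of clauses.

## 8. Conclusions and Future Research

Bounded lexical ambiguity is compatible with polynomial learning from structures. From strings, the same classes are learnable in the limit but admit no computable guarantee. Table 1 collects the results.

| Class | Data | Result |
|---|---|---|
| Fixed max-value, sum-value or Hölder bound; fixed alphabet | structures | polynomial time, errors and total data |
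| Fixed excess; any alphabet | structures | polynomial time, errors and number of examples |
| Sum-value $k$ | structures | total data $n^{\Omega(k)}$ |
| Max-value 2; growing alphabet | structures | $2^{\Omega(n)}$ examples |
| Max-value 2; a fixed alphabet | strings | no computable bound on examples or errors |

Table 1: Bounds in terms of the size $n$ of the target grammar.

Our exponent is doubly exponential in $k$, while the lower bound is linear. The algorithm as it stands is therefore not practical, and the true exponent remains to be found. For bounded excess over arbitrary alphabets, the learned type graph has excess at most $k$, but its conversion to a CCG may increase the values. We do not know whether this can be avoided in polynomial time. Finally, Theorem 14 needs ambiguous symbols. It leaves open whether rigid grammars have characteristic samples of strings of computably bounded size.
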